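# The Best Anytime Algorithms Lose Asymptotically a Factor 1/(2 ln² 2) in Hypervolume Gap on Continuous Nonsingular Biobjective Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marescaux and Auger introduced the ISOOMOO framework, which approximates a Pareto front by adding one vector at a time. They proved that its greedy instance, HV-ISOOMOO, has a hypervolume optimality gap of the optimal order $1/n$ on convex biobjective fronts. We determine how far the constant can be improved by any algorithm. We consider biobjective fronts described by a continuous, strictly decreasing function whose derivative is not almost everywhere zero, and we divide the gap after $n$ vectors by the gap of the best set of $n$ vectors. On each such front, the smallest possible upper limit of this ratio is $1/(2\ln^2 2)\approx 1.0407$. Under perfect singleobjective optimization, one explicit ISOOMOO algorithm attains this value without knowing the front. We also find the exact trade-off between the lower and the upper limit of the ratio. It is a curve, independent of the front, which ends at the pair $(1,9/8)$ realized by HV-ISOOMOO on affine fronts with a reference point dominating the nadir point.

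**Key words.** multiobjective optimization, hypervolume, anytime algorithm, lower bound, stick breaking

**AMS subject classifications.** 90C29, 41A25, 11K06

## 1. Introduction

An anytime multiobjective algorithm does not know when it will be stopped. The vectors it has produced after $n$ steps should approximate the Pareto front well, and they should also be a good start for the later approximations. These two requirements conflict. We quantify the conflict for two objectives, measuring quality by the optimality gap, that is, the hypervolume of the front minus the hypervolume of the approximation.

Marescaux and Auger [11] formalized incremental algorithms in the ISOOMOO framework, where each run of a singleobjective optimizer contributes one vector. In HV-ISOOMOO, this vector maximizes the hypervolume improvement. Assuming perfect singleobjective optimization, they bound the gap by $O(1/n)$ on convex fronts and by $O(1/n^c)$, with $c\le 1$, on bilipschitz fronts. For bilipschitz fronts with a Hölder continuous derivative, they show that doubling $n$ asymptotically halves the gap. The order $1/n$ is optimal by a lower bound of Marescaux and Hansen [12]. That bound concerns the best set of $n$ vectors, which may be chosen anew for each $n$. It does not tell which constants an incremental algorithm can reach, nor whether the greedy rule reaches the best one.

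Nested point sets have been studied for other criteria. De Bruijn and Erdős [4] proved that, when a unit stick is broken repeatedly, $n$ times the length of the longest of the $n$ pieces has an upper limit of at least $1/\ln 2$. They also gave a logarithmic sequence attaining this value. Recent work in this direction treats extreme pieces and extreme sums of consecutive pieces [2, 3, 8], and Kozma [9] studies the price of incrementality for $k$-center clustering. The hypervolume leads instead to the sum of the squares of all the pieces, on which a few long pieces have no asymptotic effect. The closest work we know is on $L^1$ quantization of the uniform distribution. There, Luschgy and Pagès [10] report an upper limit of $9/8$ for the error of the van der Corput sequence relative to the optimal error, and a numerical value of about $1.09$ for a greedy sequence. We are not aware of an earlier determination of the optimal constant for sums of squares.

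In this paper, the front is described by a continuous, strictly decreasing function $f$, and $\Lambda:=\int\sqrt{|f'|}$ is positive, the integral being taken over the part of the front which dominates the reference point. We need neither convexity nor smoothness. Let $R_n$ be the gap after $n$ vectors divided by the gap of the best $n$ vectors. We prove three results.

1. For every sequence of feasible vectors, $R_k$ reaches $1/(2\ln^2 2)-o(1)$ in every window $n\le k<2n$ (Theorem 4.1).
2. The minimal achievable pairs $(\liminf R_n,\limsup R_n)$ are exactly the pairs $(C^-(\theta),C^+(\theta))$ for $0\le\theta\le 1/3$ (Theorems 4.1 and 4.2), where
$$
D(\theta):=2\theta+\ln\frac{2(1-\theta)}{1+\theta},\qquad C^+(\theta):=\frac{1}{2D(\theta)^2},\qquad C^-(\theta):=(1-\theta^2)\,C^+(\theta). \tag{1.1}
$$
3. With perfect singleobjective optimization, a single ISOOMOO algorithm has a gap equivalent to $\Lambda^2/(4n\ln^2 2)$ on all these fronts, so that $R_n\to 1/(2\ln^2 2)$ (Theorem 4.4).

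The lower bounds rest on one inequality for sums of squares, Proposition 3.5. The algorithm is a variant of the box method of Hamacher, Pedersen and Ruzika [6], in which boxes are split slightly off center.

Section 2 presents the setting and the algorithm. Section 3 reduces the gap to a sum of squares and solves the resulting problem. Section 4 contains the main theorems and their consequences for HV-ISOOMOO. Two lemmas are proven in the appendices.

**Notations and conventions.** We write $x_+=\max(x,0)$. Intervals are closed and have positive length, and $|I|$ is the length of $I$. Unless another measure is named, "almost every" refers to the Lebesgue measure.

## 2. Background, assumptions and algorithms

### 2.1. The Pareto front and the optimality gap

We minimize $F=(F_1,F_2):\Omega\to\mathbb R^2$ and call the vectors of $F(\Omega)$ feasible. A vector $u$ weakly dominates $v$, written $u\preceq v$, if $u_1\le v_1$ and $u_2\le v_2$. Given a reference point $r$, the hypervolume $\mathrm{HV}_r(S)$ is the area of $\{w: u\preceq w\preceq r\text{ for some }u\in S\}$. The following assumption is in force throughout.

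**Assumption 2.1.**

(i) The Pareto front $\mathrm{PF}_f$ is the graph of a continuous, strictly decreasing function $f$ on a compact interval. Every feasible vector is weakly dominated by a vector of $\mathrm{PF}_f$.

(ii) The set $\{x:(x,f(x))\preceq r\}$ is an interval $[a,b]$ with $a<b$.

(iii) The front is *nonsingular*: the derivative $f'$, which exists almost everywhere, is not almost everywhere zero on $[a,b]$.

Condition (iii) follows from the others when $f$ is absolutely continuous, hence when it is convex, concave or Lipschitz. We set
$$
g:=\sqrt{|f'|},\qquad \mu(dx):=g(x)\,dx,\qquad \Lambda:=\mu([a,b])\in(0,\infty).
$$

The optimality gap of $S$ is $\Delta(S):=\mathrm{HV}_r(\mathrm{PF}_f)-\mathrm{HV}_r(S)$. Its infimum over the sets of at most $n$ feasible vectors is $\Delta_n^*$.

For $I=[s,t]\subset[a,b]$, we define
$$
h(I):=f(s)-f(t),\qquad \sigma(I):=\sqrt{|I|\,h(I)},\qquad A(I):=\int_s^t\big(f(s)-f(x)\big)\,dx .
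$$
Thus $\sigma(I)^2$ is the area of the box spanned by the front above $I$, and $0<A(I)\le\sigma(I)^2$. Both $A$ and $\sigma$ increase with respect to inclusion.

The *cells* of a finite set $T\subset[a,b]$ are the intervals between consecutive points of $T\cup\{a,b\}$. We denote their collection by $\mathcal P(T)$. Decomposing the gap into gap regions, as in [11, Section 3.1], gives
$$
G(T):=\sum_{I\in\mathcal P(T)}A(I)=\Delta\big(\{(x,f(x)):x\in T\cup\{a,b\}\}\big). \tag{2.1}
$$

### 2.2. Anytime sequences

**Definition 2.2.** An *anytime sequence* is a sequence of sets $S_n=\{v_1,\dots,v_n\}$, where the $v_k$ are feasible vectors, not necessarily distinct. Its *gap ratio* is $R_n:=\Delta(S_n)/\Delta_n^*$.

An ISOOMOO algorithm repeatedly optimizes a scalar criterion, which depends on the vectors found so far, and adds the resulting vector to its approximation. It therefore generates an anytime sequence indexed by the number of runs. The vectors evaluated by an arbitrary algorithm also form an anytime sequence, so our lower bounds apply to function evaluations as well.

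Any $v_k$ can be replaced by a vector $(x_k,f(x_k))$ which weakly dominates it. If $x_k\notin[a,b]$, this vector contributes no hypervolume and we take $x_k=a$ instead. Hence, for every anytime sequence, there are $x_1,x_2,\ldots\in[a,b]$ such that
$$
\Delta(S_n)\ge G(\{x_1,\dots,x_n\})\quad\text{for all } n. \tag{2.2}
$$

### 2.3. An ISOOMOO algorithm with off-center splits

As in [11], perfect singleobjective optimization means that every run returns a global optimum. For $x\in[a,b]$, let $\mathrm{SOLVE}(x)$ be the run which minimizes $F_2$ subject to $F_1\le x$. Equivalently, it maximizes the criterion equal to $-F_2$ where $F_1\le x$ and to $-\infty$ elsewhere. By Assumption 2.1, its only optimal objective vector is $(x,f(x))$.

Four runs find the two extreme vectors. Minimizing $F_1$ subject to $F_2\le r_2$ gives the value $a$, and $\mathrm{SOLVE}(a)$ then gives $(a,f(a))$. Two symmetric runs give $(b,f(b))$. The two intermediate vectors are weakly dominated by the extreme ones.

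For $k\ge1$, let $\varepsilon_k:=\big((k+3)\ln(k+3)\big)^{-1/2}$. We only use that this sequence decreases and satisfies
$$
0<\varepsilon_k\le\tfrac12,\qquad \sqrt k\,\varepsilon_k\to0,\qquad \sum_k\varepsilon_k^2=\infty. \tag{2.3}
$$

**Algorithm 2.1** (off-center box splitting).

1. Find the two extreme vectors. Start with the single cell $[a,b]$, of depth $0$.
2. Select a current cell $I=[s,t]$ with the largest $\sigma(I)$. Let $k$ be its depth.
3. Set $x=s+\frac12(1+\varepsilon_{k+1})(t-s)$. Run $\mathrm{SOLVE}(x)$ and add the result to the approximation.
4. Replace $I$ by its children $[s,x]$ and $[x,t]$, of depth $k+1$, and return to step 2.

The algorithm needs no prior information on $f$, since $\sigma(I)$ is computed from vectors already found.

## 3. Preliminary results

### 3.1. The optimality gap as a sum of squares

On an affine front, $A(I)=\mu(I)^2/2$. In general, this identity holds approximately near almost every point.

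**Lemma 3.1.** *For almost every $x$, as $|I|\to0$ with $x\in I\subset[a,b]$,*
$$
\frac{\sigma(I)}{|I|}\to g(x),\qquad \frac{A(I)}{|I|^2}\to\frac{g(x)^2}{2},\qquad \frac{\mu(I)}{|I|}\to g(x).
$$

*Proof.* If $f$ is differentiable at $x$, then $f(y)=f(x)-g(x)^2(y-x)+o(|I|)$ uniformly in $y\in I$. This gives the first two limits. The third is the Lebesgue differentiation theorem. ∎

To obtain a global lower bound, we discard the points where this convergence is slow.

**Lemma 3.2.** *For every $\epsilon\in(0,1)$, there exist $\gamma>0$ and an atomless probability measure $\nu$ on $[a,b]$ such that every finite $T$ with $G(T)<\gamma$ satisfies*
$$
G(T)\ge(1-\epsilon)^3\,\frac{\Lambda^2}{2}\sum_{I\in\mathcal P(T)}\nu(I)^2 .
$$

*Proof.* Let $E_\eta$ be the set of $x$ such that $2A(I)\ge(1-\epsilon)\mu(I)^2$ for all $I\ni x$ with $|I|\le\eta$. Its complement is a union of intervals of positive length, so it is measurable. By Lemma 3.1, $E_\eta$ increases to a set of full $\mu$-measure as $\eta\downarrow0$. Fix $\eta<b-a$ with $\mu(E_\eta)\ge(1-\epsilon)\Lambda$, and let $\nu:=\mu(\cdot\cap E_\eta)/\mu(E_\eta)$.

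Consider an interval $I$ with $|I|\le\eta$. If it misses $E_\eta$, then $\nu(I)=0$. Otherwise,
$$
2A(I)\ge(1-\epsilon)\mu(I)^2\ge(1-\epsilon)^3\Lambda^2\nu(I)^2 .
$$
Finally, $\gamma:=\min_{a\le s\le b-\eta}A([s,s+\eta])$ is positive, and $G(T)<\gamma$ forces all cells of $T$ to be shorter than $\eta$. We conclude by summing over the cells. ∎

For the converse, a negligible number of additional points handles the irregular parts of the front. The function $\chi(x):=x-f(x)$ is continuous and strictly increasing. Let $z_1,z_2,\dots$ be the preimages under $\chi$ of the dyadic subdivision points of $[\chi(a),\chi(b)]$, listed level by level. Set $Z_m:=\{z_1,\dots,z_m\}$ and $W:=\chi(b)-\chi(a)$. Every cell of $Z_m$ satisfies $|I|+h(I)\le 2W/m$.

**Lemma 3.3.** *For every sequence of finite sets $T_n\subset[a,b]$, there is a nondecreasing sequence of integers $m(n)=o(n)$ such that*
$$
G(T_n\cup Z_{m(n)})\le\frac12\sum_{I\in\mathcal P(T_n)}\mu(I)^2+o(1/n).
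$$

*Proof.* Define
$$
e(n,m):=\Big(G(T_n\cup Z_m)-\tfrac12\textstyle\sum_{I\in\mathcal P(T_n)}\mu(I)^2\Big)_+ ,
$$
which is nonincreasing in $m$. Fix $j\ge1$, and let $I_x$ be the cell of $T_n\cup Z_{\lceil n/j\rceil}$ containing $x$. Refining a partition does not increase $\sum\mu(I)^2$, so
$$
n\,e(n,\lceil n/j\rceil)\le\int_a^b n|I_x|\,\frac{\big(A(I_x)-\mu(I_x)^2/2\big)_+}{|I_x|^2}\,dx .
$$
The integrand is at most $n\,h(I_x)\le2Wj$. Since $n|I_x|\le2Wj$, it tends to zero almost everywhere by Lemma 3.1. The integral therefore tends to zero.

Choose $1=n_1<n_2<\cdots$ such that $n\,e(n,\lceil n/j\rceil)\le1/j$ whenever $j\ge2$ and $n\ge n_j$. Put $m_0(n):=\lceil n/j\rceil$ for $n_j\le n<n_{j+1}$. Then $m(n):=\max_{k\le n}m_0(k)$ is nondecreasing, is $o(n)$, and satisfies $n\,e(n,m(n))\to0$. ∎

We deduce the behavior of the optimal sets. For smooth fronts it is known: see [1] for the density $\sqrt{|f'|}$, and [13, Proposition 1] and its references for the limit. We include a proof under our weaker assumption.

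**Proposition 3.4.** *We have $n\Delta_n^*\to\Lambda^2/2$.*

*Proof.* Apply Lemma 3.3 to a set $T_n$ with $n$ cells of equal $\mu$-measure. By (2.1),
$$
\Delta^*_{n+m(n)+2}\le\frac{\Lambda^2}{2n}+o(1/n).
$$
As $\Delta_n^*$ is nonincreasing and $m(n)=o(n)$, we get $\limsup n\Delta_n^*\le\Lambda^2/2$. Conversely, (2.2), Lemma 3.2 and the Cauchy–Schwarz inequality give
$$
\Delta_n^*\ge\min\Big(\gamma,\ \frac{(1-\epsilon)^3\Lambda^2}{2(n+1)}\Big).
$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

### 3.2. Lower bounds for splitting sequences

A *splitting sequence* starts at stage $1$ with one piece of length $1$. From each stage to the next, one piece is replaced by two pieces of nonnegative lengths with the same total. We denote by $Q_n$ the sum of the squared lengths of the $n$ pieces of stage $n$.

A small value of $Q_n$ requires pieces of nearly equal lengths, whereas a fast decrease after stage $n$ requires some long pieces. The next inequality expresses this conflict. The idea of following the process until the number of pieces has doubled goes back to [4]. Our proof uses the potential $\psi(x):=(x-1)_+^2$, which by Lemma A.1 satisfies
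$$
(1-t)\Big(4xy-\frac1t\Big)\le\psi(x+y)-\psi(x)-\psi(y)\qquad\text{for }x,y\ge0,\ t\in[\tfrac12,1]. \tag{3.1}
$$

**Proposition 3.5.** *For every splitting sequence and all integers $1\le n\le p\le q\le2p$,*
$$
\Big((2p-q)\,Q_n+2\sum_{j=p+1}^{q}Q_j\Big)\Big(\frac{2n}{q}-\frac np+\sum_{k=p}^{q-1}\frac1k\Big)\ge1 . \tag{3.2}
$$

*Proof.* For $n\le k<q$, let $x_k$ and $y_k$ be the lengths of the two pieces created between stages $k$ and $k+1$. Set
$$
d_k:=Q_k-Q_{k+1}=2x_ky_k,\qquad t_k:=\frac{\max(k,p)}{q}\in[\tfrac12,1].
$$
Fix $z>0$, and let $\Psi_k$ be the sum of $\psi(z\ell)$ over the lengths $\ell$ of stage $k$. Applied to $zx_k$ and $zy_k$, inequality (3.1) reads
$$
(1-t_k)\big(2z^2d_k-1/t_k\big)\le\Psi_k-\Psi_{k+1}.
$$
We sum over $k$, using $\Psi_q\ge0$ and $\Psi_n\le\sum_\ell(z\ell-1)^2=z^2Q_n-2z+n$. This gives $B_1z^2-2z+B_2\ge0$, where
$$
B_1:=Q_n-2\sum_{k=n}^{q-1}(1-t_k)d_k,\qquad B_2:=n+\sum_{k=n}^{q-1}\Big(\frac1{t_k}-1\Big)>0 .
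$$
The choice $z=B_2$ yields $B_1B_2\ge1$.

It remains to identify the two factors. The integer $q(1-t_k)$ counts the $j\in\{p+1,\dots,q\}$ with $j>k$. Hence
$$
q\sum_{k=n}^{q-1}(1-t_k)d_k=\sum_{j=p+1}^q(Q_n-Q_j),
$$
and $qB_1$ is the first factor of (3.2). Moreover,
$$
B_2=2n-q+q\Big(\frac{p-n}{p}+\sum_{k=p}^{q-1}\frac1k\Big),
$$
so $B_2/q$ is the second factor. ∎

For $p=n$ and $q=2n$, we obtain
$$
\sum_{j=n+1}^{2n}Q_j\ \ge\ \Big(2\sum_{k=n}^{2n-1}\frac1k\Big)^{-1}\ \xrightarrow[n\to\infty]{}\ \frac1{2\ln2}. \tag{3.3}
$$

Other choices of $p$ and $q$ lead to the curve (1.1). For $\theta\in[0,1/3]$, put $\alpha:=1/(1-\theta)$ and $\beta:=2/(1+\theta)$. Then $1\le\alpha\le\beta\le2$ and
$$
2\alpha-\beta=\frac{4\theta}{1-\theta^2},\qquad \frac2\beta-\frac1\alpha=2\theta,\qquad D(\theta)=2\theta+\ln\frac\beta\alpha . \tag{3.4}
$$
Differentiation gives
$$
D'=-\frac{2\theta^2}{1-\theta^2},\qquad (\ln C^-)'=-\frac{2\theta\ln(\beta/\alpha)}{(1-\theta^2)D}.
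$$
Thus $C^+$ increases strictly from $1/(2\ln^22)$ to $9/8$, while $C^-$ decreases strictly from $1/(2\ln^22)$ to $1$.

**Corollary 3.6.** *For every splitting sequence, there is $\theta\in[0,1/3]$ such that $\liminf nQ_n\ge C^-(\theta)$ and $\limsup nQ_n\ge C^+(\theta)$.*

*Proof.* Let $c$ and $\rho$ be the lower and the upper limit. The Cauchy–Schwarz inequality gives $c\ge1$, so $\theta=1/3$ works if $\rho=\infty$. Otherwise, set
$$
\theta:=\min\big(1/3,\sqrt{1-c/\rho}\big),
$$
so that $c\le(1-\theta^2)\rho$. Apply (3.2) with $p=\lceil\alpha n\rceil$ and $q=\lceil\beta n\rceil$, along a subsequence on which $nQ_n\to c$. Since $Q_j\le(\rho+o(1))/j$, the identities (3.4) give
$$
1\le\Big(\frac{4\theta c}{1-\theta^2}+2\rho\ln\frac\beta\alpha\Big)D(\theta)\le2\rho\,D(\theta)^2 .
$$
Hence $\rho\ge C^+(\theta)$. If $\theta<1/3$, then $c=(1-\theta^2)\rho\ge C^-(\theta)$. If $\theta=1/3$, then $c\ge1=C^-(\theta)$. ∎

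### 3.3. Splitting sequences which attain the lower bounds

The following family interpolates between the logarithmic sequence of [4], for $\theta=0$, and repeated bisection, for $\theta=1/3$.

**Proposition 3.7.** *For every $\theta\in[0,1/3]$, there are distinct points $y_1,y_2,\ldots\in(0,1)$ such that cutting $[0,1]$ successively at these points gives $\liminf nQ_n=C^-(\theta)$ and $\limsup nQ_n=C^+(\theta)$.*

*Proof.* We omit the argument $\theta$. For $\xi\in[1,2]$, define
$$
\varphi(\xi):=\min\big(\max(\xi,\alpha),\beta\big),\qquad w:=\frac1{D\varphi},\qquad \Phi(\xi):=\int_1^\xi w .
$$
We have $\int_1^2 1/\varphi=\theta+\ln(\beta/\alpha)+\theta=D$, so $\Phi$ maps $[1,2]$ onto $[0,1]$. For $2^m\le k<2^{m+1}$, set $y_k:=\Phi\big((2k+1)/2^{m+1}\big)$.

Write $n=\xi2^m$ with $1\le\xi<2$. The pieces of stage $n$ are the images under $\Phi$ of the dyadic intervals of length $2^{-m-1}$ in $[1,\xi]$ and of length $2^{-m}$ in $[\xi,2]$. Since $w$ is uniformly continuous,
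$$
nQ_n=\xi\,\kappa(\xi)+o(1),\qquad \kappa(\xi):=\frac12\int_1^\xi w^2+\int_\xi^2w^2 .
$$
We have $\kappa'=-C^+/\varphi^2$ and
$$
\kappa(1)=2C^+\Big(\frac{\alpha-1}{\alpha^2}+\frac1\alpha-\frac1\beta+\frac{2-\beta}{\beta^2}\Big)=(1-\theta^2)\,C^+ .
$$
The continuous function $C^+(2/\varphi-\xi/\varphi^2)$ has the same value at $1$, and the same derivative outside $\{\alpha,\beta\}$. It is therefore equal to $\kappa$, and
$$
\xi\,\kappa(\xi)=C^+\Big(1-\big(1-\xi/\varphi(\xi)\big)^2\Big).
$$
The range of $|1-\xi/\varphi(\xi)|$ on $[1,2]$ is $[0,\theta]$. As $m$ grows, the values $n/2^m$ become dense in $[1,2]$, which proves the claim. ∎

## 4. Convergence of anytime algorithms

### 4.1. The lower bound and the exact trade-off

We now transfer the results on splitting sequences to Pareto fronts. The lower bound holds on each individual front, even for an algorithm which knows this front in advance.

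**Theorem 4.1.** *Under Assumption 2.1, every anytime sequence satisfies*
$$
\liminf_{n\to\infty}\sum_{k=n}^{2n-1}\Delta(S_k)\ge\frac{\Lambda^2}{4\ln2}
\qquad\text{and}\qquad
\liminf_{n\to\infty}\ \max_{n\le k<2n}R_k\ge\frac1{2\ln^22}. \tag{4.1}
$$
*Moreover, there is $\theta\in[0,1/3]$ such that*
$$
\liminf R_n\ge C^-(\theta)\qquad\text{and}\qquad\limsup R_n\ge C^+(\theta). \tag{4.2}
$$

*Proof.* Let $T_k:=\{x_1,\dots,x_k\}$ be given by (2.2). If the nonincreasing sequence $G(T_k)$ has a positive limit, then all the left-hand sides are infinite. We may thus assume that $G(T_k)\to0$.

Fix $\epsilon\in(0,1)$ and take $\nu$ from Lemma 3.2. The $\nu$-measures of the cells of $T_k$, padded with zeros to a list of $k+1$ numbers, form stage $k+1$ of a splitting sequence. For $k$ large enough,
$$
\Delta(S_k)\ge(1-\epsilon)^3\,\frac{\Lambda^2}{2}\,Q_{k+1}. \tag{4.3}
$$
Applying (3.3) and letting $\epsilon\to0$ proves the first part of (4.1). The second part follows because $\sum_{k=n}^{2n-1}\Delta_k^*\to\frac12\Lambda^2\ln2$ by Proposition 3.4.

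By (4.3), Proposition 3.4 and Corollary 3.6, there is $\theta_\epsilon$ for which (4.2) holds up to the factor $(1-\epsilon)^3$. Since $C^-$ and $C^+$ are continuous, any cluster point of $\theta_\epsilon$ as $\epsilon\to0$ satisfies (4.2). ∎

In particular, an algorithm which is asymptotically optimal along some subsequence of budgets has $\limsup R_n\ge9/8$. The next theorem shows that no part of the curve can be improved.

**Theorem 4.2.** *Under Assumption 2.1, for every $\theta\in[0,1/3]$, there is an anytime sequence, depending on $f$, such that $\liminf R_n=C^-(\theta)$ and $\limsup R_n=C^+(\theta)$.*

*Proof.* Take the points $y_k$ of Proposition 3.7. Choose $x_k$ with $\mu([a,x_k])=\Lambda y_k$, and set $T_n:=\{x_1,\dots,x_n\}$. Then $\sum_{I\in\mathcal P(T_n)}\mu(I)^2=\Lambda^2Q_{n+1}$.

Let $m(n)$ be given by Lemma 3.3, and put $N(n):=n+m(n)+2$. The sets $\{a,b\}\cup T_n\cup Z_{m(n)}$ are nested. We can therefore list the corresponding vectors of the front, allowing repetitions, so that the $n$-th set consists of the first $N(n)$ terms. For $N(n)\le k<N(n+1)$, we have $k=(1+o(1))n$ and
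$$
\Delta(S_k)\le\frac{\Lambda^2}{2}\,Q_{n+1}+o(1/n).
$$
By Proposition 3.4, $\liminf R_k\le C^-(\theta)$ and $\limsup R_k\le C^+(\theta)$.

Theorem 4.1 provides $\theta'$ such that these two limits are at least $C^-(\theta')$ and $C^+(\theta')$. As $C^-$ and $C^+$ are strictly monotone in opposite directions, $\theta'=\theta$, and both inequalities are equalities. ∎

### 4.2. Asymptotic optimality of off-center box splitting

The previous construction uses the measure $\mu$, which an optimizer does not know. We show that Algorithm 2.1 attains the endpoint $\theta=0$ without it. Each split roughly halves $\sigma$, and the small offsets accumulate until the fractional part of $\log_2\sigma$ is uniformly distributed. Splitting the largest interval into unequal parts is an idea of Kakutani [7], who used a fixed ratio.

Rescaling $F_1$ multiplies $\Delta$, $\Lambda^2$ and $\sigma^2$ by the same constant, so we assume $b-a=1$ here and in Appendix B. The cells which the algorithm can create form a binary tree that does not depend on $f$. Only the order of the splits does. Each child has between $1/4$ and $3/4$ of the length of its parent.

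We ignore the countably many endpoints, and denote by $I_k(x)$ the cell of depth $k$ containing $x$. For $0<\delta<\sigma([a,b])$, let $\tau=\tau_\delta(x)\ge1$ be the first $k$ with $\sigma(I_k(x))\le\delta$, and define $U_\delta(x)\ge0$ by
$$
\sigma(I_\tau(x))=\delta\,2^{-U_\delta(x)}. \tag{4.4}
$$
Since $\sigma$ is positive on every cell, $\tau_\delta(x)\to\infty$ as $\delta\to0$.

Only finitely many cells of the tree have $\sigma>\delta$, and the algorithm splits all of them before any other. At that moment, its cells are exactly the $I_\tau(x)$. Let $N_\delta$ be their number and $G_\delta$ the corresponding optimality gap.

**Proposition 4.3.** *As $\delta\to0$,*
$$
\delta N_\delta\to\frac{\Lambda}{\ln2}\qquad\text{and}\qquad\frac{G_\delta}{\delta}\to\frac{\Lambda}{4\ln2}.
$$

*Proof.* We control the irregular cells with a maximal function, a standard device in adaptive approximation [5]. Set $V_k(x):=\sigma(I_k(x))/|I_k(x)|$ and $M:=\sup_kV_k$. The set $\{M>\lambda\}$ is the union of the maximal cells of the tree with $h(I)>\lambda^2|I|$. These cells have disjoint interiors, so the set has measure at most $h([a,b])/\lambda^2$. Hence $M$ is integrable. By Lemma 3.1, $V_k\to g$ almost everywhere.

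Writing the sums over cells as integrals and using (4.4), we get
$$
\delta N_\delta=\int_a^bV_\tau\,2^{U_\delta}\,dx,\qquad
\frac{G_\delta}{\delta}=\int_a^b\frac{A(I_\tau)}{\sigma(I_\tau)^2}\,V_\tau\,2^{-U_\delta}\,dx .
$$
The first integrand equals $\delta/|I_\tau|$. It is at most $4V_{\tau-1}$, because $\delta<\sigma(I_{\tau-1})$ and $|I_\tau|\ge|I_{\tau-1}|/4$. The second integrand is at most $V_\tau$. Both are thus bounded by $4M$ and tend to zero almost everywhere on $\{g=0\}$.

Almost everywhere on $\{g>0\}$, Lemma 3.1 gives $V_\tau\to g$ and $A(I_\tau)/\sigma(I_\tau)^2\to1/2$, while Lemma B.1 gives $\limsup U_\delta\le1$. By dominated convergence,
$$
\delta N_\delta=\int2^{\min(U_\delta,1)}\,d\mu+o(1),\qquad
\frac{G_\delta}{\delta}=\frac12\int2^{-U_\delta}\,d\mu+o(1).
$$
By Lemma B.1, the distribution of $U_\delta$ under $\mu/\Lambda$ converges to the uniform distribution on $[0,1]$. We conclude with $\int_0^12^u\,du=1/\ln2$ and $\int_0^12^{-u}\,du=1/(2\ln2)$. ∎

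**Theorem 4.4.** *Under Assumption 2.1 and perfect singleobjective optimization, the approximation $S_n$ produced by Algorithm 2.1 after $n$ runs satisfies*
$$
n\,\Delta(S_n)\to\frac{\Lambda^2}{4\ln^22},\qquad\text{that is,}\qquad R_n\to\frac1{2\ln^22}.
$$
*No anytime sequence has a smaller value of $\limsup R_n$.*

*Proof.* After $n\ge4$ runs there are $n-3$ cells. Fix $\eta>1$ and put $\delta_j:=\eta^{-j}$. If $N_{\delta_j}\le n-3<N_{\delta_{j+1}}$, then
$$
N_{\delta_j}G_{\delta_{j+1}}\le(n-3)\,\Delta(S_n)\le N_{\delta_{j+1}}G_{\delta_j}.
$$
By Proposition 4.3, the two bounds tend to $\eta^{-1}$ and $\eta$ times $\Lambda^2/(4\ln^22)$. Letting $\eta\downarrow1$ gives the first limit. The remaining statements follow from Proposition 3.4 and Theorem 4.1. ∎

### 4.3. Consequences for HV-ISOOMOO

Consider an affine front and a reference point dominating the nadir point, so that $r=(b,f(a))$. With perfect singleobjective optimization, HV-ISOOMOO always bisects a longest cell [11, Section 2.2]. Here $\Delta(S_n)=\Lambda^2Q_{n+1}/2$ and $\Delta_n^*=\Lambda^2/(2n+2)$. For $n+1=\xi2^m$ with $1\le\xi<2$, we obtain
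$$
R_n=\xi(3-\xi)/2 .
$$
The lower and upper limits are $1$ and $9/8$. On these fronts, HV-ISOOMOO is therefore the endpoint $\theta=1/3$ of the optimal trade-off: lowering its upper limit necessarily raises its lower limit.

For bilipschitz fronts with a Hölder continuous derivative, we use three facts on HV-ISOOMOO from [11, Proposition B.2, Lemmas 4.4 and 4.7]:

- for large $n$, its gap is the sum of the $A(I)$ over its $n+O(1)$ cells;
- the lengths of these cells tend to zero uniformly;
- the ratio of any two of the areas $A(I)$ is at most $4+o(1)$.

**Corollary 4.5.** *Suppose in addition to Assumption 2.1 that $f$ is bilipschitz with a Hölder continuous derivative. Under perfect singleobjective optimization, HV-ISOOMOO satisfies*
$$
\frac1{2\ln^22}\le\limsup R_n\le\frac98 .
$$
*Hence no anytime algorithm improves its value of $\limsup n\Delta(S_n)$ by a factor larger than $\frac94\ln^22\approx1.081$. Algorithm 2.1 improves it by exactly this factor in the affine case above.*

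*Proof.* Only the bound $9/8$ remains to be proven. Since $f'$ is uniformly continuous and bounded away from zero, $A(I)=(1+o(1))\mu(I)^2/2$ uniformly over the cells. The numbers $\mu(I)$ thus lie in an interval $[\ell,K\ell]$ with $K=2+o(1)$. Summing $(\mu(I)-\ell)(K\ell-\mu(I))\ge0$ over the $N=n+O(1)$ cells gives
$$
\sum_I\mu(I)^2\le(K+1)\ell\Lambda-K\ell^2N\le\frac{(K+1)^2}{4K}\,\frac{\Lambda^2}{N}=\Big(\frac98+o(1)\Big)\frac{\Lambda^2}{n}.
$$
We conclude with Proposition 3.4. ∎

On smooth fronts, the optimal constant is reached with steps that are almost greedy.

**Proposition 4.6.** *In the setting of Theorem 4.4, suppose that $f$ is continuously differentiable with $f'<0$ on $[a,b]$. Then the hypervolume improvement of the $n$-th vector of Algorithm 2.1 is $1-o(1)$ times the largest possible improvement.*

*Proof.* The gap tends to zero, hence so does the largest cell length. Take a cell $I=[s,t]$ and $x=s+y(t-s)$ with $y\in[0,1]$. The improvement brought by $(x,f(x))$ is
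$$
(t-x)\big(f(s)-f(x)\big)=(1+o(1))\,y(1-y)\,\sigma(I)^2,
$$
uniformly in $I$ and $y$. The algorithm maximizes $\sigma(I)$, and its value of $y$ tends to $1/2$. ∎

In the affine case, a suitably chosen vanishing error in the maximization of the hypervolume improvement thus gives a strictly smaller upper limit than exact maximization.

**Remark 4.7.** The convergence of $R_n$ cannot be uniform in the front, even among convex fronts. Take $f(x)=1/x$ on $[1,K]$ and $r=(K,1)$. Then $A([s,t])=t/s-1-\ln(t/s)$, so $\Delta_1^*\le2K^{1/2}$ and $\Delta_2^*\le3K^{1/3}$. The first point creates cells with endpoint ratios $K^p$ and $K^{1-p}$, where $p\ge1/2$, and one of them survives the second point. Distinguishing $p\ge7/12$ from $p<7/12$ shows that every anytime sequence has $\max(R_1,R_2)\ge(\frac13-o(1))K^{1/12}$ as $K\to\infty$.

## 5. Conclusion

On every continuous nonsingular biobjective front, the best value of $\limsup n\Delta(S_n)$ for an anytime algorithm is $\Lambda^2/(4\ln^22)$, compared with $\Lambda^2/2$ when the budget is known in advance. With perfect singleobjective optimization, this value is attained within the ISOOMOO framework by an algorithm which has no prior knowledge of the front. On bilipschitz fronts with a Hölder continuous derivative, the constant of HV-ISOOMOO can be improved by a factor of at most $\frac94\ln^22$, and this bound is attained.

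Our constructions for the points $\theta>0$ of the trade-off use knowledge of the front, and we do not know whether this is necessary. The optimal constants for three or more objectives are not addressed here.

## Appendix A. The inequality for the potential

**Lemma A.1.** *The function $\psi(x)=(x-1)_+^2$ satisfies (3.1).*

*Proof.* Assume $x\le y$, and put $s:=2\sqrt{xy}\le x+y$. Let $P$ be the right-hand side of (3.1). The left-hand side is $s^2+1-ts^2-1/t$, which is concave in $t$. Its maximum over $[\frac12,1]$ is $0$ if $s\le1$, is $(s-1)^2$ if $1<s<2$, and is $s^2/2-1$ if $s\ge2$. We compare $P$ with this maximum in four cases.

If $s\le1$, then $P\ge0$, because $\psi$ is convex and $\psi(0)=0$.

If $s\ge2$, then
$$
P\ge(x+y-1)^2-(x-1)^2-(y-1)^2=2xy-1=s^2/2-1 .
$$

If $1<s<2$ and $y\le1$, then $P=(x+y-1)^2\ge(s-1)^2$.

If $1<s<2$ and $y>1$, then $x<s^2/4<1$. Using $(2+s)^2/16\ge1/2$, we find
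$$
P=\frac{s^2}{2}-1+(1-x)^2\ \ge\ \frac{s^2}{2}-1+\frac{(2-s)^2(2+s)^2}{16}\ \ge\ \frac{s^2}{2}-1+\frac{(2-s)^2}{2}=(s-1)^2 .
$$
This covers all cases. ∎

## Appendix B. Equidistribution of the box sizes

We keep the notations of Subsection 4.2. Since $b-a=1$, the Lebesgue measure on $[a,b]$ is a probability measure.

**Lemma B.1.** *For $\mu$-almost every $x$, $\limsup_{\delta\to0}U_\delta(x)\le1$. Under $\mu/\Lambda$, the distribution of $U_\delta$ converges weakly to the uniform distribution on $[0,1]$ as $\delta\to0$.*

*Proof.* We first treat a fixed depth, and then pass to the depth $\tau$.

*Step 1: fixed depth.* Let $L_k(x):=-\log_2|I_k(x)|$. Under the Lebesgue measure, the increments $\zeta_k:=L_k-L_{k-1}$ are independent, and $\zeta_k$ equals $1-\log_2(1\pm\varepsilon_k)$ with probability $(1\pm\varepsilon_k)/2$. Since $\varepsilon_k\le1/2$,
$$
|\zeta_k-1|\le2\varepsilon_k. \tag{B.1}
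$$
For a fixed integer $m\ne0$,
$$
\big|\mathbb E\,e^{2\pi im\zeta_k}\big|^2=1-(1-\varepsilon_k^2)\sin^2\Big(\pi m\log_2\frac{1+\varepsilon_k}{1-\varepsilon_k}\Big).
$$
The subtracted term is equivalent to $(2\pi m\varepsilon_k/\ln2)^2$, whose sum diverges by (2.3). Hence $\prod_{k>j}|\mathbb E\,e^{2\pi im\zeta_k}|=0$ for every $j$. By independence,
$$
\int_a^b\omega(x)\,e^{2\pi imL_k(x)}\,dx\xrightarrow[k\to\infty]{}0 \tag{B.2}
$$
whenever $\omega$ is the indicator of a cell of the tree. The linear span of these indicators is dense in $L^1$, so (B.2) holds for every integrable complex function $\omega$.

*Step 2: the depth $\tau$.* Write $\delta=2^{-t}$. Fix $x$ such that $V_k(x)\to g(x)\in(0,\infty)$, which is the case for $\mu$-almost every $x$. The constants below may depend on $x$. We have
$$
Y_k:=-\log_2\sigma(I_k(x))=L_k(x)-\log_2g(x)+o(1).
$$
By (B.1) and (2.3), $Y_k-Y_{k-1}\to1$ and $Y_k=k+O(\sqrt k)$. By definition, $Y_{\tau-1}<t\le Y_\tau$ and $U_\delta=Y_\tau-t$. It follows that $\limsup U_\delta\le1$ and $\tau=t+O(\sqrt t)$.

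For $k=\lfloor t\rfloor$, the same two estimates (B.1) and (2.3) give
$$
\big|(L_\tau-\tau)-(L_k-k)\big|\le2\,|\tau-k|\,\varepsilon_{\min(\tau,k)}=O(\sqrt t)\cdot o(1/\sqrt t)\to0 .
$$
As $\tau-k$ is an integer,
$$
U_\delta(x)\equiv L_{\lfloor t\rfloor}(x)-\log_2g(x)-t+o(1)\pmod 1. \tag{B.3}
$$

*Step 3: conclusion.* Apply (B.2) to $\omega=g\,e^{-2\pi im\log_2g}$, extended by zero where $g=0$. Together with (B.3) and dominated convergence, this gives $\int e^{2\pi imU_\delta}\,d\mu\to0$ for every $m\ne0$. By Weyl's criterion, the fractional part of $U_\delta$ is asymptotically uniform under $\mu/\Lambda$.

Let $\eta\in(0,1)$. If $U_\delta\ge1$, then either $U_\delta\ge1+\eta$ or the fractional part of $U_\delta$ is smaller than $\eta$. The probabilities of these two events tend to $0$ and $\eta$. Since $\eta$ is arbitrary, $U_\delta$ equals its fractional part with probability tending to one. ∎
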